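# A Universal Constant in Compute-Optimal Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass stochastic gradient descent (SGD) on random features models with general nonlinear features and non-Gaussian data. The main assumptions are that the kernel eigenvalues decay like $j^{-2\alpha}$ and that the singular functions are delocalized. We compute the loss of the actual algorithm jointly in the number of samples $r$ and the number of parameters $d$. For $1/2<\alpha<1$, the three compute-optimal phases known from the linear Gaussian model hold throughout this class, with the same exponents. For smooth targets we prove the Chinchilla law $r^\star\asymp d^\star$ and find its constant. For example, in a model with a transitive symmetry, exact power-law asymptotics, kernel operator $T$ and constant learning rate $\gamma$,
$$\frac{r^\star}{d^\star}\longrightarrow\frac{(2\alpha-1)(4\alpha-1)}{4\alpha\,(2-\gamma\operatorname{Tr}T)} .$$
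The limit does not depend on the target, because a conservation law ties the total noise injected by SGD to the noise caused by finite width.

## 1 Introduction

Language models are trained with abundant data and a limited budget of arithmetic. The usual rule for spending that budget is the Chinchilla law [10], which keeps the number of training tokens per parameter fixed. The rule is empirical. *Why should one allocation rule hold for different data and architectures, and what determines the ratio?*

Let $\mathscr P(r,d)$ be the loss of a $d$-parameter model after $r$ steps of SGD, each using one fresh sample. Such a run costs $r\times d$ flops, up to a constant. For a budget $\mathfrak f$, define
$$d^\star(\mathfrak f)\in\operatorname*{arg\,min}_{1\le d\le \mathfrak f}\ \mathscr P(\lfloor \mathfrak f/d\rfloor,d),\qquad r^\star=\lfloor \mathfrak f/d^\star\rfloor,\qquad \mathscr P^\star=\mathscr P(r^\star,d^\star).\tag{1}$$

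Paquette, Paquette, Xiao and Pennington [15] analyzed (1) for power-law random features (PLRF). They found $d^\star\asymp\mathfrak f^{1/2}$ on open regions of their phase diagram. They took this as evidence of a universal law and left the question open. Their analysis uses linear features and Gaussian data, concerns a deterministic equivalent of the loss, and determines that equivalent up to constant factors.

**Main contributions.** We prove such a law for trace-class kernels and identify its mechanism.

*A loss formula for general features.* Theorem 2.1 gives the loss of SGD on the sampled features, without assuming Gaussian equivalence or hypercontractivity. The formula is asymptotically exact if the learning rate decays to zero or the model has a transitive symmetry.

*Universal exponents.* Theorem 3.1 shows that Phases Ia, II and III of [15] hold for every model in the class with $1/2<\alpha<1$.

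*A universal constant.* Theorem 3.2 computes the limit of $r^\star/d^\star$ for smooth targets. The loss is then a sum of two sampling errors. Sampling the features contributes a term proportional to $1/d$, and sampling the data contributes one proportional to $1/r$. In symmetric models both are proportional to the squared norm of the ideal weights, so the target cancels from the ratio.

**Related work.** The Volterra approach and the names of the three terms in our formula come from [15]. Gaussian models are also treated in [5, 11], and learning-rate schedules for them in [6]. Corrections of order $1/d$ appear in [3, 5]. A duality between samples and features for ridge regression appears in [13].

For general features, [2, 7, 18] prove upper bounds, and we borrow their use of leverage scores. Sharp formulas for ridge regression are proved in [8] under a concentration hypothesis on the eigenfunctions. The spectrum of nonlinear random features is studied in [16].

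At infinite width, noiseless SGD rates are given in [4]. The closest result there is due to Velikanov, Kuznedelev and Yarotsky [20]. They find the signal- and noise-dominated asymptotics, with constants, under a moment closure that is exact for translation-invariant data. Our formula adds finite width and dispenses with the closure.

Liu and Gore [12] express the token-to-parameter ratio through fitted coefficients. We know of no earlier theorem computing it for SGD. Other optimizers can obey other allocation rules [9].

### 1.1 Problem Setup: SGD on General Random Features

Let $x\sim P$ and $w\sim\mu$ take values in arbitrary spaces. Let $\varphi(x,w)$ be a real feature map with singular value decomposition
$$\varphi(x,w)=\sum_{j\ge1}\sqrt{\lambda_j}\,\psi_j(x)\chi_j(w),\qquad\lambda_1\ge\lambda_2\ge\dots>0.$$
Write $\varphi_w=\varphi(\cdot,w)$, $\Phi g=\int g(w)\varphi_w\,d\mu$ and $T=\Phi\Phi^*$. The kernel is $K(x,x')=\int\varphi(x,w)\varphi(x',w)\,d\mu$, and $K_x=K(x,\cdot)$.

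**Assumption 1 (Spectrum and moments).** For some $\alpha>1/2$, $\lambda_j\asymp j^{-2\alpha}$. For each $q<\infty$, $\sup_x\int|\varphi(x,w)|^q\,d\mu<\infty$. We put $s=1-\frac1{2\alpha}\in(0,1)$.

**Assumption 2 (Delocalization).** Uniformly in $x$, $w$ and $n\ge n_0$,
$$\sum_{j\le n}\psi_j(x)^2\asymp n\qquad\text{and}\qquad\sum_{j\le n}\chi_j(w)^2\asymp n .$$

**Definition (Homogeneous model).** A model is *homogeneous* if the sums of $\psi_j(x)^2$ and of $\chi_j(w)^2$ over each eigenspace are constant.

Homogeneous examples satisfying both assumptions include:

- ReLU features on the sphere $S^{D-1}$, where $2\alpha=\frac{D+2}{D-1}$;
- bounded features $\sigma(x-w)$ on a torus with power-law Fourier coefficients;
- the PLRF model with random signs in place of Gaussians.

Both assumptions survive multiplying $P$ and $\mu$ by any densities bounded above and below (Section A).

**Assumption 3 (Target).** The target $y\in L^2(P)$ has norm one. Put $\mathscr F_{pp}(t)=\|e^{-tT}y\|^2$. One of the following holds:

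- $\mathscr F_{pp}(t)\asymp t^{-\zeta}$ for some $\zeta\in(0,1+s]$;
- $\mathscr F_{pp}(t)=o(t^{-1-s})$. In this case we call $y$ *smooth* and set $\zeta=1+s$.

The parametrization of [15] is $|\langle y,\psi_j\rangle|\propto j^{-\alpha-\beta}$. It gives $\mathscr F_{pp}(t)\asymp t^{-\rho/(2\alpha)}$ with $\rho=2\alpha+2\beta-1$, so smooth means $\beta>\alpha$.

**Algorithmic set-up.** Draw $w_1,\dots,w_d$ independently from $\mu$ and let $f_\theta=d^{-1/2}\sum_p\theta^p\varphi_{w_p}$. Starting from $\theta_0=0$, with fresh samples $x_i\sim P$, iterate
$$\theta^p_{i+1}=\theta^p_i+\gamma_i\,e_i(x_i)\,d^{-1/2}\varphi(x_i,w_p),\qquad e_i=y-f_{\theta_i}.$$
Here $\gamma_i=\gamma(i/r)$ for a continuous schedule $\gamma:[0,1]\to[0,\gamma_{\max}]$ with mean $\bar\gamma>0$. Unless stated otherwise, $\gamma_0=\gamma(0)>0$. Put $t_i=\sum_{m<i}\gamma_m$ and $t=t_r\sim\bar\gamma r$. The loss is
$$L_i=\mathbb E\big[\|e_i\|^2\mid w_1,\dots,w_d\big],\qquad\mathscr P(r,d)=\mathbb E\min\{L_r,r\}.$$
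The cap at $r$ prevents rare feature draws that make SGD unstable from dominating the mean.

**Main goal.** We seek the exponents of $d^\star$ and $\mathscr P^\star$, and the limit of $r^\star/d^\star$.

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$ and its operators, and $\|\cdot\|_q$ refers to $L^q(\mu)$. Pointwise statements hold almost everywhere. Constants in $\lesssim$ and $\asymp$ never depend on $r$, $d$, $x$ or $w$. We write $\sim$ when a ratio tends to one.

## 2 Learning Dynamics of SGD

Let $\hat T=\frac1d\sum_p\varphi_{w_p}\otimes\varphi_{w_p}$, with kernel $\hat K$, and let $H_{m,i}(\lambda)=\prod_{m\le l<i}(1-2\gamma_l\lambda)$. Conditionally on the features, the loss satisfies a Volterra equation whose kernel depends on the input (Section B):
$$L_i=F_i+\sum_{m<i}\gamma_m^2\int\mathbb E[e_m(x)^2]\,\hat k_{m,i}(x)\,dP(x).\tag{2}$$
The forcing function and kernel function are
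$$F_i=\langle y,H_{0,i}(\hat T)y\rangle,\qquad\hat k_{m,i}(x)=\langle\hat K_x,H_{m+1,i}(\hat T)\hat K_x\rangle .$$
Define $k_{m,i}$ in the same way from $T$ and $K$.

**Assumption 4 (Stability).** We have $2\gamma_{\max}\lambda_1<1$ and
$$\kappa:=\limsup_{r\to\infty}\ \max_{i\le r}\sum_{m<i}\gamma_m^2\sup_xk_{m,i}(x)<1 .$$

This holds whenever $\gamma_{\max}$ is below a model-dependent constant. In homogeneous models, $\kappa\le\frac12\gamma_{\max}\operatorname{Tr}T$ (Section B). Assumptions 1–4 are in force from now on.

Suppose $\zeta>1$. Then $\sum_j\langle y,\psi_j\rangle^2/\lambda_j=2\int_0^\infty\mathscr F_{pp}$ is finite, so $y=\Phi a$ for the *ideal weights*
$$a=\sum_j\lambda_j^{-1/2}\langle y,\psi_j\rangle\chi_j\in L^2(\mu).$$
Let $e_m^\infty$ be the residual of infinite-width SGD at rate $\gamma_0$, so that $e_0^\infty=y$ and $e^\infty_{m+1}=e^\infty_m-\gamma_0e_m^\infty(x_m)K_{x_m}$. The *accumulated residual* is
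$$\omega(x)=\gamma_0\sum_{m\ge0}\mathbb E[e_m^\infty(x)^2].$$
Define
$$\mathscr F_{ac}(t)=\sum_j\lambda_je^{-2t\lambda_j}\int a^2\chi_j^2\,d\mu,\qquad\mathscr K_{pp}(t)=\gamma_0\sum_j\lambda_j^2e^{-2t\lambda_j}\int\omega\,\psi_j^2\,dP .$$
If $\zeta\le1$, set both functions to zero.

**Theorem 2.1 (Loss curve).** *Let $\nu=\max\{\frac12,\frac1{2\alpha}\}$, fix $\varepsilon>0$, and put*
$$\mathscr L=\underbrace{\mathscr F_{pp}(t)}_{\text{bias}}+\underbrace{\mathscr F_{ac}(t)/d}_{\text{width noise}}+\underbrace{\mathscr K_{pp}(t)}_{\text{SGD noise}} .$$
*As $r\to\infty$, uniformly over $d\ge r^{\nu+\varepsilon}$,*
$$\mathscr P(r,d)\asymp\mathscr L\asymp r^{-\zeta}+r^{-s}/d .$$
*If $\gamma(1)=0$ or the model is homogeneous, then in the same range*
$$\mathscr P(r,d)\sim\frac{\mathscr L}{1-\frac12\gamma(1)\operatorname{Tr}T}.\tag{3}$$

The width noise is governed by $a$ and the SGD noise by $\omega$. A form of the classical energy identity for SGD links the two.

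**Proposition 2.2 (Conservation law).** *If $\zeta>1$, then*
$$\int\omega(x)\big(2-\gamma_0K(x,x)\big)\,dP=\int a^2\,d\mu .$$

### 2.1 Forcing function and kernel function

Theorem 2.1 rests on two estimates. For $u\ge1$, set
$$U(u)=u^{-\zeta}+u^{-s}/d,\qquad B_u=1+uT,\qquad\delta_u=u\,\big\|B_u^{-1/2}(\hat T-T)B_u^{-1/2}\big\| .$$
Let $\mathcal G_0$ be the event $\{\delta_{1+t}\le r^{-\varepsilon/4}\}$.

**Proposition 2.3 (Forcing function).** *Let $d\ge r^{1/(2\alpha)+\varepsilon}$. Then $\Pr(\mathcal G_0^c)=O(r^{-10})$. For any events $\mathcal G\subset\mathcal G_0$ with probability tending to one, $\mathbb E[1_{\mathcal G}F_i]\lesssim U(1+t_i)$ for all $i\le r$. Moreover, for fixed $n\ge0$,*
$$\mathbb E[1_{\mathcal G}F_{r-n}]=\mathscr F_{pp}(t)+\mathscr F_{ac}(t)/d+o(U(t)).$$

**Proposition 2.4 (Kernel function).** *We always have $k_{m,i}(x)\lesssim(1+t_i-t_m)^{-1-s}$. Let $d\ge r^{\nu+\varepsilon}$. There are an event $\mathcal G\subset\mathcal G_0$ and a set of inputs $\mathcal B$, both determined by the features, such that $\Pr(\mathcal G^c)=O(r^{-10})$ and the following hold on $\mathcal G$.*

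1. *For $x\notin\mathcal B$ and $m<i\le r$, we have $\hat K(x,x)\le r$ and*
$$|\hat k_{m,i}(x)-k_{m,i}(x)|\lesssim r^{-\varepsilon/4}(1+t_i-t_m)^{-1-s}.$$
2. $\int_{\mathcal B}(1+y^2)(1+\hat K(x,x))^2\,dP\le r^{-10}$.

Proposition 2.4 needs a cancellation. When $d\asymp r$, replacing only $K_x$ by $\hat K_x$ would perturb $k_{0,r}$ at its own order. The change from $T$ to $\hat T$ removes this perturbation.

## 3 The Phases and the Chinchilla Constant

**Theorem 3.1 (Universal exponents).** *Let $\frac12<\alpha<1$ and $\rho=2\alpha+2\beta-1>0$. Let $y\propto\sum_j\pm j^{-\alpha-\beta}\psi_j$ with independent uniform signs, and average $\mathscr P$ over the signs. Then the solution of (1) is as follows.*

| Phase | Range | $d^\star$ | $\mathscr P^\star$ |
|---|---|---|---|
| Ia | $\beta\le\frac12$ | $\mathfrak f^{1/(2\alpha+1)+o(1)}$ | $\mathfrak f^{-\rho/(2\alpha+1)+o(1)}$ |
| II | $\frac12<\beta\le\alpha$ | $\asymp\mathfrak f^{\beta/(\alpha+\beta)}$ | $\asymp\mathfrak f^{-\rho/(\rho+1)}$ |
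| III | $\beta>\alpha$ | $\asymp\mathfrak f^{1/2}$ | $\asymp\mathfrak f^{-1+1/(4\alpha)}$ |

These are the exponents of [15]. In particular, for these targets the Chinchilla law holds exactly when $\beta\ge\alpha$.

### 3.1 Compute-optimal tokens per parameter

The next theorem concerns a fixed target. When $\alpha<1$, the minimum in (1) is over all widths. When $\alpha\ge1$, we restrict it to $d\ge\mathfrak f^{1/(2\alpha+1)+\varepsilon}$ for a small fixed $\varepsilon>0$. These are the widths that exceed the number of modes the run can learn.

**Theorem 3.2 (Chinchilla law).** *Let $y$ be smooth.*

*(a) We have $r^\star\asymp d^\star\asymp\mathfrak f^{1/2}$ and $\mathscr P^\star\asymp\mathfrak f^{-1+1/(4\alpha)}$.*

*(b) Suppose that $j^{2\alpha}\lambda_j$ converges, and that $\gamma(1)=0$ or the model is homogeneous. If the limits*
$$A=\lim_n\frac1n\sum_{j\le n}\int a^2\chi_j^2\,d\mu,\qquad\Omega=\lim_n\frac1n\sum_{j\le n}\int\omega\psi_j^2\,dP$$
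*exist, then*
$$\frac{r^\star}{d^\star}\longrightarrow\frac{(2\alpha-1)(4\alpha-1)}{4\alpha}\cdot\frac{\gamma_0}{\bar\gamma}\cdot\frac\Omega A .$$

*(c) In every homogeneous model for which $j^{2\alpha}\lambda_j$ converges,*
$$\boxed{\ \frac{r^\star}{d^\star}\longrightarrow\frac{(2\alpha-1)(4\alpha-1)}{4\alpha\,(2-\gamma_0\operatorname{Tr}T)}\cdot\frac{\gamma_0}{\bar\gamma}\ }\tag{4}$$

*(d) If instead $\gamma(0)=\gamma(1)=0$, then $r^\star/d^\star\to0$.*

**Other observations.** Let $\eta=1-\frac1{4\alpha}$ be the compute-optimal loss exponent. Then
$$\frac{(2\alpha-1)(4\alpha-1)}{4\alpha}=\frac{\eta(2\eta-1)}{2(1-\eta)}.$$
So (4) predicts the ratio from the measured loss exponent and the normalized learning-rate schedule. At a given initial rate, linear or cosine decay to zero exactly doubles the ratio relative to a constant rate.

Part (d) marks a limit of the law. The SGD noise that survives to the end of a long run is injected during its first steps. A warmup lasting a fixed fraction of the run suppresses this noise and shifts the optimum toward larger models.

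**Conclusion.** For smooth targets, the Chinchilla law expresses a balance between two sampling errors, and it needs neither Gaussian data nor linear features. Under symmetry its constant is universal as well. Our results are limited to frozen features, noiseless labels and trace-class kernels, and for $\alpha\ge1$ they do not rule out very narrow models. We make no claim about the numerical ratio observed in language models.

# Supplementary material

**Outline.** Section A records consequences of the assumptions and checks the examples. Section B derives (2). Section C proves Theorem 2.1 and Proposition 2.2, and Section D proves Theorems 3.1 and 3.2. Sections E–G prove Propositions 2.3 and 2.4, using only Section A.

## A Spectral sums and examples

Let $m_j\downarrow0$. Summation by parts and Assumption 2 give
$$\sum_jm_j\psi_j(x)^2+\sum_jm_j\chi_j(w)^2\lesssim\sum_jm_j .\tag{5}$$
We use this mostly together with $\sum_j\frac{u\lambda_j}{1+u\lambda_j}\asymp u^{1-s}$, valid for $u\ge1$. Assumption 2 also gives a constant $C_0$ such that, for $n\ge n_0$,
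$$\sum_{n<j\le C_0n}\psi_j(x)^2\ge n,\qquad\sum_{n<j\le C_0n}\chi_j(w)^2\ge n .\tag{6}$$

**Lemma A.1.** *Let $c_j\ge0$ satisfy $\sum_{j\le n}c_j\asymp n$ for $n\ge n_0$. For $p=1,2$ and large $t$,*
$$\sum_jc_j\lambda_j^pe^{-2t\lambda_j}\asymp t^{1-s-p}.$$
*If $j^{2\alpha}\lambda_j\to\lambda_*$ and $\frac1n\sum_{j\le n}c_j\to\bar c$, the sum is asymptotic to $\bar c\,I_p\,t^{1-s-p}$. Here $I_p$ does not depend on $(c_j)$, and $I_2=\frac s2I_1$.*

*Proof.* Put $N=t^{1-s}$. For the upper bound, use $(t\lambda)^pe^{-2t\lambda}\lesssim t\lambda/(1+t\lambda)$ and sum by parts. For the lower bound, keep a block $N<j\le C_0N$ as in (6).

Under the extra hypotheses, the measures $N^{-1}\sum_jc_j\delta_{j/N}$ converge vaguely to $\bar c$ times Lebesgue measure, and they give mass $O(v)$ to $(0,v]$. For $v=j/N$ in a compact subset of $(0,\infty)$, we have $t\lambda_j=\lambda_*v^{-2\alpha}+o(1)$. The integrand $(t\lambda_j)^pe^{-2t\lambda_j}$ is $O(\min\{1,v^{-2\alpha}\})$, which controls both tails. The limit is therefore $\bar cI_p$, where
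$$I_p=\int_0^\infty(\lambda_*v^{-2\alpha})^pe^{-2\lambda_*v^{-2\alpha}}dv=\frac{(2\lambda_*)^{1-s}}{2\alpha\,2^p}\,\Gamma(p-1+s).\qquad\square$$

We also compare products with exponentials. Let $H=H_{m,i}$ have total time $\tau=t_i-t_m$. For $0\le v\le2\gamma_{\max}\lambda_1<1$, we have $-v-Cv^2\le\log(1-v)\le-v$. Hence, on $[0,\lambda_1]$,
$$0\le e^{-2\tau\lambda}-H(\lambda)\lesssim\tau\lambda^2e^{-2\tau\lambda}.$$
In particular,
$$|H(\lambda)-e^{-2t\lambda}|\lesssim t^{-1}e^{-t\lambda}\qquad\text{if }\tau=t-O(1).\tag{7}$$

**Homogeneous models.** Suppose a compact group acts transitively on both spaces and preserves $P$, $\mu$ and $\varphi$. Then the eigenspace sums are invariant, hence constant. In a homogeneous model, the partial sums in Assumption 2 equal $n$ whenever $n$ ends an eigenspace. Assumption 1 makes all indices within one eigenspace comparable, so Assumption 2 follows.

For ReLU on $S^{D-1}$, the eigenvalue at even degree $k$ is asymptotic to $ck^{-(D+2)}$, and odd degrees above one do not occur [1, Appendix D]. The multiplicity is asymptotic to $c'k^{D-2}$. Thus $j^{2\alpha}\lambda_j$ converges with $2\alpha=\frac{D+2}{D-1}$, and $\alpha<1$ when $D\ge5$.

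For $\varphi=\sum_jj^{-\alpha}x_jw_j$ with independent signs $x_j,w_j$, we have $\psi_j^2=\chi_j^2=1$. The moment bound is Khintchine's inequality.

**Changes of density.** Consider the leverage
$$\sum_j\frac{u\lambda_j}{1+u\lambda_j}\psi_j(x)^2=\sup_g\frac{|\int\varphi(x,w)g(w)\,d\mu|^2}{\|\Phi g\|^2+\|g\|_2^2/u}.$$
Given Assumption 1, the condition on $\psi$ in Assumption 2 is equivalent to this quantity being $\asymp u^{1-s}$ for large $u$. One direction follows from (5) and (6).

For the other, taking $u=1/\lambda_n$ gives $\sum_{j\le n}\psi_j^2\lesssim n$. The indices $j>Cu^{1-s}$ then contribute $O(C^{1-2\alpha}u^{1-s})$ to the leverage. Taking $C$ large gives the lower bound on partial sums.

Changing $P$ and $\mu$ by densities bounded above and below changes the supremum, the singular values and the moments by bounded factors. The same argument applies to $\chi$.

## B Derivation of Volterra equation

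Condition on the features. The update is $e_{m+1}=e_m-\gamma_me_m(x_m)\hat K_{x_m}$, and $\int e(x)\hat K_x\,dP=\hat Te$. For any polynomial $Q$ in $\hat T$, expanding the square gives
$$\mathbb E\langle e_{m+1},Qe_{m+1}\rangle=\mathbb E\langle e_m,Q(1-2\gamma_m\hat T)e_m\rangle+\gamma_m^2\int\mathbb E[e_m(x)^2]\,\langle\hat K_x,Q\hat K_x\rangle\,dP .$$
Take $Q=H_{m+1,i}(\hat T)$ and sum over $m<i$. The sum telescopes to (2). The same calculation applies to $e_m^\infty$, with $T$ and $K$.

For Assumption 4, inequality (5) gives $k_{m,i}(x)\le C(1+t_i-t_{m+1})^{-1-s}$, with $C$ independent of the schedule. Hence $\kappa=O(\gamma_{\max})$.

In a homogeneous model, $k_{m,i}=\operatorname{Tr}T^2H_{m+1,i}(T)$. Since $2\gamma_m\lambda H_{m+1,i}=H_{m+1,i}-H_{m,i}$, the sum over $m$ telescopes and gives $\kappa\le\frac12\gamma_{\max}\operatorname{Tr}T$.

## C Analysis of Volterra equation

We prove Theorem 2.1 along an arbitrary sequence with $r\to\infty$ and $d\ge r^{\nu+\varepsilon}$. Let $\mathcal G$ and $\mathcal B$ be as in Proposition 2.4, and put $u_i=1+t_i$.

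### C.1 Removing the exceptional inputs

Fix features in $\mathcal G$, and let
$$b_m=\int_{\mathcal B}\mathbb E[e_m(x)^2](1+\hat K(x,x))\,dP.$$
We have
$$e_m(x)^2\le2y(x)^2+2|\theta_m|^2\hat K(x,x),\qquad |\theta_m|^2\le r\gamma_{\max}^2\sum_{l<m}e_l(x_l)^2\hat K(x_l,x_l).$$
Proposition 2.4 therefore gives
$$b_m\lesssim r^{-10}\Big(1+r\sum_{l<m}(rL_l+b_l)\Big).$$

Let $C_*=2/(1-\kappa)$, and suppose $L_m\le C_*$ for all $m<i$. Induction on $m$ gives $b_m\lesssim r^{-7}$ for these $m$. On $\mathcal G$ and for large $r$, we have $2\gamma_{\max}\|\hat T\|<1$. Hence $F_i\le1$ and $0\le\hat k_{m,i}(x)\lesssim\hat K(x,x)$.

It follows that $\mathcal B$ contributes $O(r^{-6})$ to (2), whether the kernel is $\hat k$ or $k$. Consequently
$$L_i\le1+(\kappa+o(1))C_*+o(1)\le C_*.$$
By induction, $L_i\le C_*$ for every $i\le r$.

Now average over the features. Put $E_m(x)=\mathbb E[1_{\mathcal G}e_m(x)^2]$ and $\ell_m=\int E_m\,dP$. The cap is inactive on $\mathcal G$, so $\mathscr P(r,d)=\ell_r+O(r^{-9})$. Also,
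$$\ell_i=\mathbb E[1_{\mathcal G}F_i]+\sum_{m<i}\gamma_m^2\int E_m\Big[k_{m,i}+O\big(r^{-\varepsilon/4}(1+t_i-t_m)^{-1-s}\big)\Big]dP+O(r^{-6}).\tag{8}$$
Since $U(u_i)\gtrsim r^{-2}$, the additive errors are negligible.

### C.2 An upper bound at all times

We claim that $\ell_i\lesssim U(u_i)$ for all $i\le r$. By (8) and Proposition 2.3,
$$\ell_i\le CU(u_i)+\sum_{m<i}\pi_{m,i}\ell_m,$$
where the weights satisfy
$$\sum_m\pi_{m,i}\le\kappa'<1,\qquad0\le\pi_{m,i}\lesssim\gamma_m^2(1+t_i-t_m)^{-1-s}.$$
Let $Q=\max_i\ell_i/U(u_i)$. Fix $\vartheta\in(0,1)$ and $M\ge1$, and split the sum into three parts.

- If $u_m\ge(1-\vartheta)u_i$, then $U(u_m)\le(1-\vartheta)^{-2}U(u_i)$. These terms total at most $\kappa'(1-\vartheta)^{-2}QU(u_i)$.
- The remaining terms with $u_m<M$ total at most $C_\vartheta Mu_i^{-1-s}\le C_\vartheta MU(u_i)$, because $\ell_m\le C_*$.
- The function $u^{1+s}U(u)$ is nondecreasing. So all other terms total at most
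$$C_\vartheta Q\,u_i^{-1-s}\int_M^{u_i}U(u)\,du\le C_\vartheta Q\,U(u_i)\int_M^\infty u^{-1-s}du=C'_\vartheta M^{-s}QU(u_i).\tag{9}$$

Choose $\vartheta$ small and then $M$ large, so that $\kappa'(1-\vartheta)^{-2}+C'_\vartheta M^{-s}<1$. This gives $Q\lesssim1$. Neither C.1 nor C.2 uses $\gamma_0>0$.

### C.3 Proof of Theorem 2.1

Fix $n\ge0$ and $m_0$, and take $i=r-n$ in (8). Call $m$ *early* if $m<m_0$, *late* if $u_m\ge u_i/2$, and *intermediate* otherwise.

**Intermediate steps.** By (9), these contribute $O(u_{m_0}^{-s}U(t))$. Here $u_{m_0}\to1+\gamma_0m_0$.

**Early steps.** These contribute $O(m_0t^{-1-s})$, which is $o(U(t))$ if $\zeta\le1$.

Suppose $\zeta>1$, so that $y=\Phi a$ is bounded. For fixed $m$, the value $e_m(x)$ is a fixed polynomial in the learning rates and in values of $y$ and $\hat K$ at $x,x_0,\dots,x_{m-1}$. By Assumption 1, $\hat K\to K$ in every $L^q$. Thus $E_m\to\mathbb E[(e_m^\infty)^2]$ in $L^1(P)$.

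In particular, C.2 gives $\mathbb E\|e_m^\infty\|^2\lesssim(1+\gamma_0m)^{-\zeta}$, so $\omega$ is integrable. By (7), the early steps contribute
$$\gamma_0^2\sum_{m<m_0}\sum_j\lambda_j^2e^{-2t\lambda_j}\int\mathbb E[(e_m^\infty)^2]\psi_j^2\,dP+o(t^{-1-s}).$$

Let $r\to\infty$ and then $m_0\to\infty$. Together with Proposition 2.3, this yields
$$\ell_{r-n}=\mathscr L+R_n+o(U(t)),\qquad R_n=\sum_{m\text{ late}}\gamma_m^2\int E_mk_{m,r-n}\,dP\ge0 .\tag{10}$$

If $\zeta>1$, Lemma A.1 and $\omega\ge\gamma_0y^2$ give $\mathscr F_{ac}\asymp t^{-s}$ and $\mathscr K_{pp}\asymp t^{-1-s}$. If $\zeta\le1$, then $t^{-s}/d=o(t^{-\zeta})$. In both cases $\mathscr L\asymp U(t)$. Now C.2 and (10) prove the two-sided estimate.

**Late steps.** These satisfy $\ell_m\lesssim U(t)$. So those with $t-t_m>M$ contribute $O(M^{-s}U(t))$ to $R_n$.

Suppose $\gamma(1)=0$. By uniform continuity, $\gamma_m\ge c>0$ forces $t-t_m\gtrsim r$. The steps with $t-t_m\le M$ therefore have $\gamma_m=o(1)$, and their learning rates sum to at most $M$. Hence $R_0=o(U(t))$, which proves (3).

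Suppose instead that the model is homogeneous and $\gamma(1)>0$. For fixed $l\ge0$, the coefficient of $\ell_{r-n-1-l}$ in $R_n$ tends to $\gamma(1)^2\operatorname{Tr}T^2(1-2\gamma(1)T)^l$. These limits sum to $\kappa_1=\frac12\gamma(1)\operatorname{Tr}T\le\kappa$. The numbers
$$X^+=\sup_n\limsup_r\frac{\ell_{r-n}}{\mathscr L},\qquad X^-=\inf_n\liminf_r\frac{\ell_{r-n}}{\mathscr L}$$
are finite by C.2. By (10), they satisfy $X^+\le1+\kappa_1X^+$ and $X^-\ge1+\kappa_1X^-$. So both equal $(1-\kappa_1)^{-1}$, which proves (3). $\square$

### C.4 Proof of Proposition 2.2

Write (2) for $e_m^\infty$, multiply by $\gamma_0$, and sum over $i$. All terms are nonnegative. Using $\sum_{l\ge0}\gamma_0(1-2\gamma_0\lambda)^l=1/(2\lambda)$ and $\sum_j\lambda_j\psi_j(x)^2=K(x,x)$, we obtain
$$\int\omega\,dP=\frac12\|a\|_2^2+\frac{\gamma_0}2\int\omega(x)K(x,x)\,dP .$$
Both sides are finite by C.3. Rearranging proves the claim. $\square$

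## D Compute-optimal curves

### D.1 Narrow models

Theorem 2.1 does not cover small widths, so we exclude them directly.

**Lemma D.1.** *Let $\zeta>1$. For all $r,d\ge1$,*
$$\mathscr P(r,d)\gtrsim d^{1-4\alpha}.$$
*For each small $\varepsilon>0$, all $d\ge d_0(\varepsilon)$ and all $r$,*
$$\mathscr P(r,d)\gtrsim d^{-2\alpha}\max\{1,rd^{\varepsilon-2\alpha}\}^{1-2\alpha}.$$

*Proof.* Let $\bar\theta$ be the mean of $\theta_r$ given the features. Write $\bar f=f_{\bar\theta}=\sum_pc_p\varphi_{w_p}$, so that $c=\bar\theta/\sqrt d$. By Jensen's inequality, $L_r\ge\|y-\bar f\|^2$.

We may assume $\|y-\bar f\|\le\frac12$. Then $c\cdot g\ge\frac12$, where $g_p=\langle\varphi_{w_p},y\rangle$. By (5), $|g_p|\lesssim1$.

For $n\ge\max\{d,n_0\}$, let $\Pi$ project onto the span of $\{\psi_j:j>n\}$. Define
$$M(w,w')=n^{2\alpha-1}\langle\Pi\varphi_w,\Pi\varphi_{w'}\rangle,\qquad\mathbf M=\big(M(w_p,w_{p'})\big)_{p,p'}.$$
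By (5) and (6), $M(w,w)\asymp1$. The integral operator with kernel $M$ has eigenvalues $n^{2\alpha-1}\lambda_j$ for $j>n$. Its operator norm is therefore $O(1/n)$, and $\iint M^2\,d\mu\,d\mu=O(1/n)$.

We show that $c^{\mathsf T}\mathbf Mc\gtrsim1/d$ on an event of probability at least $\frac12$, for two choices of $n$. Below, $C_1$ is a large constant.

*First choice: $n=\lceil C_1d^2\rceil$.* The off-diagonal part of $\mathbf M$ has expected squared Frobenius norm $O(1/C_1)$. So the smallest eigenvalue of $\mathbf M$ is $\gtrsim1$ with probability at least $\frac12$. The constraint $c\cdot g\ge\frac12$ gives $|c|^2\gtrsim1/d$, which proves the claim.

*Second choice.* Put $u=d^{2\alpha-\varepsilon}$. By (11) below, for large $d$ we have $\delta_u\le\frac12$ and $\gamma_{\max}\|\hat T\|\le1$ with probability at least $\frac34$. The mean iterate follows gradient descent, so
$$|\bar\theta|^2=\langle y,q(\hat T)y\rangle,\qquad q(\lambda)=\frac1\lambda\Big(1-\prod_l(1-\gamma_l\lambda)\Big)^2\le\min\{t,1/\lambda\}.$$
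It follows that
$$|\bar\theta|^2\le2\max\{1,t/u\}\,\langle y,(\hat T+1/u)^{-1}y\rangle\le4\max\{1,t/u\}\,\|a\|_2^2 .$$
Thus $|c|^2\lesssim\Theta/d$, where $\Theta=\max\{1,r/u\}$. Take $n=\lceil C_1\Theta d\rceil$.

Let $v_p=g_p/M(w_p,w_p)$, a bounded function of $w_p$. Given $w_p$, the entry $(\mathbf Mv-g)_p$ is a sum of $d-1$ independent terms. The two bounds on $M$ give
$$\mathbb E|\mathbf Mv-g|^2\lesssim d\,(d/n+d^2/n^2)\lesssim d/(C_1\Theta).$$
By Markov's inequality, with probability at least $\frac12$ we have both $c^{\mathsf T}\mathbf Mv\ge\frac14$ and $v^{\mathsf T}\mathbf Mv\lesssim d$. Cauchy–Schwarz then gives $c^{\mathsf T}\mathbf Mc\gtrsim1/d$.

For either choice, $\|\Pi\bar f\|^2\gtrsim n^{1-2\alpha}/d$, with a constant independent of $C_1$. Meanwhile $\|\Pi y\|^2\le\lambda_n\|a\|_2^2\lesssim n^{-2\alpha}$, which is smaller by a factor $O(1/C_1)$. Hence $L_r\gtrsim n^{1-2\alpha}/d$. Substituting the two values of $n$ proves the lemma. $\square$

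**Lemma D.2.** *Let $\alpha<1$, $\zeta>1$ and $\rho'>2\alpha$. Suppose $\mathscr P(r,d)\gtrsim d^{-\rho'}$ for all $r,d$, and put $\eta=\rho'/(\rho'+1)$. For small $\varepsilon>0$, every $d\le\mathfrak f^{1/(2\alpha+1)+\varepsilon}$ satisfies*
$$\mathscr P(\lfloor\mathfrak f/d\rfloor,d)\gtrsim\mathfrak f^{-\eta+\varepsilon}.$$

*Proof.* Write $d=\mathfrak f^\xi$. For $\xi$ bounded away from zero, the second bound in Lemma D.1 gives $\mathscr P\gtrsim\mathfrak f^{-E(\xi)-O(\varepsilon)}$, where
$$E(\xi)=2\alpha-1+(1+2\alpha-4\alpha^2)\xi .$$
Direct calculation gives
$$\eta-E\Big(\frac1{\rho'+1}\Big)=\frac{2(1-\alpha)(\rho'-2\alpha)}{\rho'+1}>0,\qquad E\Big(\frac1{2\alpha+1}\Big)=\frac{2\alpha}{2\alpha+1}<\eta .$$
Since $E$ is affine, there is $c>0$ with $E\le\eta-c$ on $[\frac1{\rho'+1}-c,\frac1{2\alpha+1}+c]$. For smaller $\xi$, the hypothesis gives $\mathscr P\gtrsim\mathfrak f^{-\eta+c\rho'}$. $\square$

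Bounded $r$ is also never optimal. In that case $d\to\infty$ and $\|\hat T\|\to\lambda_1$ in probability. So, with probability tending to one, $L_r\ge(1-2\gamma_{\max}\|\hat T\|)^r$, which is bounded away from zero.

### D.2 Proof of Theorem 3.1

The upper bound in Section C depends on $y$ only through $\mathscr F_{pp}$. The same is true of the constant in the limiting lower bound. By Fatou's lemma, the two-sided estimate of Theorem 2.1 survives averaging over the signs. The constants in Lemma D.1 depend on $y$ only through $\|a\|_2$.

Let $\Pi_d$ project onto the span of the sampled features, and let $y_j=\langle y,\psi_j\rangle$. The numbers $\langle\psi_j,\Pi_d\psi_j\rangle$ lie in $[0,1]$ and sum to at most $d$. Averaging over signs gives
$$\mathscr P(r,d)\ge\mathbb E\sum_jy_j^2\big(1-\langle\psi_j,\Pi_d\psi_j\rangle\big)\ge\sum_{j>d}y_j^2\asymp d^{-\rho}.$$
Since $\alpha<1$, Theorem 2.1 covers all $d\ge\mathfrak f^{1/(2\alpha+1)+\varepsilon}$.

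**Phase Ia.** In that range the loss is $\asymp(d/\mathfrak f)^{\rho/(2\alpha)}$. At every width it is $\gtrsim d^{-\rho}$. These two expressions cross at $d=\mathfrak f^{1/(2\alpha+1)}$. Letting $\varepsilon\to0$ gives the first row of the table.

**Phases II and III.** Put $\rho'=\min\{\rho,4\alpha-1\}=2\alpha\zeta$. The bound just proved and Lemma D.1 give $\mathscr P\gtrsim d^{-\rho'}$. In the range of Theorem 2.1,
$$\mathscr P\asymp r^{-\zeta}+r^{1-s}/\mathfrak f .$$
This is minimized at $r\asymp\mathfrak f^{2\alpha/(\rho'+1)}$, which lies in that range. The minimum is $\asymp\mathfrak f^{-\rho'/(\rho'+1)}$, and Lemma D.2 excludes all narrower models. This gives the remaining rows. $\square$

### D.3 Proof of Theorem 3.2

Put $\eta=(1+s)/2=1-\frac1{4\alpha}$.

**(a)** For $d\ge r^{\nu+\varepsilon}$, Theorem 2.1 gives $\mathscr P\asymp r^{-1-s}+r^{1-s}/\mathfrak f$. This is $O(\mathfrak f^{-\eta})$ exactly when $r\asymp\mathfrak f^{1/2}$, and it is never of smaller order.

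If $\alpha<1$, Lemmas D.1 and D.2 with $\rho'=4\alpha-1$ exclude the remaining widths. If $\alpha\ge1$, the remaining permitted widths satisfy the hypothesis of Proposition 2.3 and have $r\gg\mathfrak f^{1/2}$. For them,
$$\mathscr P\ge\mathbb E[1_{\mathcal G_0}F_r]\gtrsim r^{1-s}/\mathfrak f\gg\mathfrak f^{-\eta}.$$

**(b)** Write $d=z\mathfrak f^{1/2}$. By (3) and Lemma A.1, uniformly for $z$ in compact subsets of $(0,\infty)$,
$$\mathfrak f^{\eta}\,\mathscr P(\lfloor\mathfrak f/d\rfloor,d)\longrightarrow\frac{I_1\bar\gamma^{-s}}{1-\frac12\gamma(1)\operatorname{Tr}T}\Big(Az^{s-1}+\frac{s\gamma_0\Omega}{2\bar\gamma}z^{s+1}\Big).$$
The limit has a unique minimizer, given by
$$z^{-2}=\frac{s(1+s)}{2(1-s)}\cdot\frac{\gamma_0\Omega}{\bar\gamma A}.$$
By (a), $d^\star/\mathfrak f^{1/2}$ stays in a compact subset of $(0,\infty)$, so it converges to this minimizer. Finally, $r^\star/d^\star\to z^{-2}$, and
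$$\frac{s(1+s)}{2(1-s)}=\frac{(2\alpha-1)(4\alpha-1)}{4\alpha}.$$

**(c)** Since $j^{2\alpha}\lambda_j$ converges, the eigenspace containing index $n$ has dimension $o(n)$. Homogeneity then gives $A=\|a\|_2^2$, $\Omega=\int\omega\,dP$ and $K(x,x)=\operatorname{Tr}T$. Proposition 2.2 yields $\Omega/A=1/(2-\gamma_0\operatorname{Tr}T)$.

**(d)** If $\gamma(0)=0$, the steps with $u_m\le M$ have $\gamma_m=o(1)$, by the continuity argument used for the late steps. They therefore contribute $o(t^{-1-s})$ to (8). The intermediate and late steps are treated as in C.3. Letting $M\to\infty$ gives
$$\mathscr P=\mathscr F_{ac}(t)/d+o(U(t)).$$

Fix $z>0$. Widths below the range of this formula are handled as in (a). So for large $\mathfrak f$, every permitted $d\le z\mathfrak f^{1/2}$ has loss at least $cz^{s-1}\mathfrak f^{-\eta}$. For fixed $z'$, the width $z'\mathfrak f^{1/2}$ has loss at most $C(z')^{s-1}\mathfrak f^{-\eta}$. The constants $c$ and $C$ do not depend on $z$ or $z'$.

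Taking $z'$ large shows that eventually $d^\star>z\mathfrak f^{1/2}$. Since $z$ was arbitrary, $r^\star/d^\star\to0$. $\square$

## E Spectrum of $\hat T$: perturbation estimates

We use two standard inequalities, in which $C$ and $c$ are absolute constants.

*Operator Bernstein inequality* [14, 19]. Let $X_p$ be independent centered self-adjoint operators with $\|X_p\|\le R$ and $\sum_p\mathbb EX_p^2\preceq V$. Then
$$\Pr\Big(\Big\|\sum_pX_p\Big\|>\delta\Big)\le C\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{c\delta^2}{\|V\|+R\delta}\Big).$$

*Rosenthal's inequality* [17]. For i.i.d. centered vectors $X_p$ in a Hilbert space and $q\ge2$,
$$\mathbb E\Big\|\sum_{p\le d}X_p\Big\|^q\le C_q\Big((d\,\mathbb E\|X_1\|^2)^{q/2}+d\,\mathbb E\|X_1\|^q\Big).$$

**Sampling errors.** By (5), $\|B_u^{-1/2}\varphi_w\|^2\lesssim u^{-s}$. Apply Bernstein's inequality to the centered versions of $\frac ud(B_u^{-1/2}\varphi_{w_p})^{\otimes2}$, with $R\asymp u^{1-s}/d$ and $V=R\,uTB_u^{-1}$. For $0<\delta\le1$, this gives
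$$\Pr(\delta_u>\delta)\lesssim u^{1-s}\exp(-c\delta^2d/u^{1-s}).\tag{11}$$
In particular, $\Pr(\mathcal G_0^c)=O(r^{-10})$.

The quantity $\delta_u$ is nondecreasing in $u$. So on $\mathcal G_0$, we have $\delta_u\le r^{-\varepsilon/4}$ for all $u\le1+t$, and $\|\hat T-T\|=o(1)$.

Define $\hat\Phi g=\frac1d\sum_pg(w_p)\varphi_{w_p}$. Then $\hat\Phi\Phi^*=\hat T$, and Rosenthal's inequality gives
$$\Big(\mathbb E\|B_u^{-1/2}(\hat\Phi-\Phi)g\|^q\Big)^{1/q}\lesssim_q u^{-s/2}\big(d^{-1/2}\|g\|_2+d^{1/q-1}\|g\|_q\big).\tag{12}$$

**The contour.** Fix $\lambda_1<\Lambda'<\Lambda<1/(2\gamma_{\max})$. For large $r$, we have $\|\hat T\|\le\Lambda'$ on $\mathcal G_0$.

Consider a product $H_{m,i}$ of total time $\tau$, and put $u=1+\tau$. Let
$$G(z)=\prod_{m\le l<i}(1-2\gamma_lz)^{1/2},\qquad J(z)=(1+uz)G(z).$$
Both functions are analytic on a neighborhood of $\{|z|\le\Lambda\}$. Let $\Gamma$ be the boundary of
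$$\{|z|<\lambda_1/(2u)\}\cup\{|z|<\Lambda,\ |\arg z|<\pi/4\}.$$

For $|v|\le1$ and $|\arg v|\le\pi/4$, we have $|1-v|^2\le1-(\sqrt2-1)|v|$. On the small arc, $|G(z)|\le e^{\tau|z|}\lesssim1$. Therefore
$$|G(z)|\lesssim e^{-cu|z|}\ \text{ on }\Gamma,\qquad u\oint_\Gamma(1+u|z|)\,|G(z)|\,|dz|\lesssim1 .\tag{13}$$

For $z\in\Gamma$ and $\lambda\in[0,\Lambda']$, we have $|z-\lambda|\gtrsim|z|+\lambda\gtrsim1/u+\lambda$. Write $R(z)=(z-T)^{-1}$ and $\hat R(z)=(z-\hat T)^{-1}$. On $\mathcal G_0$ we have $\frac12B_u\preceq1+u\hat T\preceq2B_u$, and so
$$\|B_u^{1/2}R(z)B_u^{1/2}\|+\|B_u^{1/2}\hat R(z)B_u^{1/2}\|\lesssim u .\tag{14}$$

The identity $\hat R-R=\hat R(\hat T-T)R$ then gives $\|B_u^{1/2}(\hat R-R)B_u^{1/2}\|\lesssim u\delta_u$. By Cauchy's formula and (13),
$$\|G(\hat T)B_u^{1/2}\|+\|J(T)\|\lesssim1,\qquad\|(G(\hat T)-G(T))B_u^{1/2}\|+\|J(\hat T)-J(T)\|\lesssim\delta_u .\tag{15}$$

## F Approximation of the forcing function

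We prove Proposition 2.3. Take $G^2=H_{0,i}$ and $u=1+t_i$, so that $F_i=\|G(\hat T)y\|^2$. Put $a_z=\Phi^*R(z)y$. On $\mathcal G_0$,
$$G(\hat T)y-G(T)y=\frac1{2\pi\mathrm i}\oint_\Gamma G(z)\hat R(z)(\hat\Phi-\Phi)a_z\,dz .\tag{16}$$
For any deterministic family $g_z\in L^2(\mu)$, Minkowski's inequality, (12) and (14) give
$$\Big(\mathbb E\,1_{\mathcal G}\Big\|\oint_\Gamma G\hat R(\hat\Phi-\Phi)g_z\,dz\Big\|^2\Big)^{1/2}\lesssim\Big(\frac{u^{-s}}d\Big)^{1/2}u\oint_\Gamma|G(z)|\,\|g_z\|_2\,|dz| .\tag{17}$$

**Upper bound.** On $\Gamma$,
$$\|a_z\|_2^2\lesssim\sum_j\frac{\langle y,\psi_j\rangle^2}{\lambda_j+1/u}=2\int_0^\infty\mathscr F_{pp}(\tau)e^{-2\tau/u}\,d\tau .$$
This is $O(1)$ if $\zeta>1$, and $O(u^{1-\zeta}\log2u)$ otherwise. By (13) and (17), the mean square of (16) on $\mathcal G$ is $O(u^{-s}/d)$ in the first case. In the second case it is
$$O\big(u^{-\zeta}\,u^{1-s}\log(2u)/d\big)=o(u^{-\zeta}).$$

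Also $\|G(T)y\|^2\le\mathscr F_{pp}(t_i)\lesssim u^{-\zeta}$. This proves the upper bound.

**Asymptotics.** Let $i=r-n$. By (7), $\|G(T)y\|^2=\mathscr F_{pp}(t)+o(U(t))$. This finishes the proof when $\zeta\le1$.

Let $\zeta>1$, and write $a=\sum_ja_j\chi_j$. Then
$$a_z+a=\sum_j\frac z{z-\lambda_j}\,a_j\chi_j,\qquad\|a_z+a\|_2^2\lesssim\sum_j\frac{|z|^2a_j^2}{(|z|+\lambda_j)^2}.$$
The last sum is bounded and tends to zero with $|z|$. By (13),
$$u\oint_\Gamma|G|\,\|a_z+a\|_2\,|dz|\to0.$$

Using (17), we may therefore replace $a_z$ by $-a$ in (16). The integral then equals $-G(\hat T)\Xi$, where $\Xi=(\hat\Phi-\Phi)a$. Using (15) and (12), we may also replace $G(\hat T)\Xi$ by $G(T)\Xi$. Thus
$$G(\hat T)y=G(T)(y-\Xi)+\mathrm{err},\qquad\mathbb E\,1_{\mathcal G}\|\mathrm{err}\|^2=o(t^{-s}/d).$$

The vector $\Xi$ is a centered average of independent terms. Hence
$$\mathbb E\|G(T)(y-\Xi)\|^2=\Big(1-\frac1d\Big)\|G(T)y\|^2+\frac1d\int a(w)^2\|G(T)\varphi_w\|^2d\mu .$$
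By (7), this equals $\mathscr F_{pp}(t)+\mathscr F_{ac}(t)/d+o(U(t))$.

It remains to check that $\mathcal G^c$ contributes $o(U(t))$ to this expectation. This is clear for the deterministic vector $G(T)y$. Split $a$ into a bounded function and a function of arbitrarily small $L^2$ norm. For the bounded part, use (12) with $q=4$, Cauchy–Schwarz and $\Pr(\mathcal G^c)\to0$. For the small part, use (12) with $q=2$. $\square$

## G Estimation of kernel function

We prove Proposition 2.4. Take $G^2=H_{m+1,i}$ and $u=1+t_i-t_{m+1}\asymp1+t_i-t_m$. Split the function $\varphi(x,\cdot)$ at the scale $1/u$:
$$g_x=uB_u^{-1}K_x,\qquad h_x=\varphi(x,\cdot)-\Phi^*g_x=\sum_j\frac{\sqrt{\lambda_j}\,\psi_j(x)}{1+u\lambda_j}\,\chi_j .$$
By (5), $\|g_x\|^2\lesssim u^{1-s}$ and $\|h_x\|_2^2\lesssim u^{-s}$. By Cauchy–Schwarz and (5),
$$\|\Phi^*g_x\|_\infty\lesssim\sum_j\sqrt{\lambda_j}\,\frac{u\lambda_j}{1+u\lambda_j}\lesssim u^{\nu-1/2}\log2u .$$
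With Assumption 1, this gives $\|h_x\|_q\lesssim_qu^{\nu-1/2}\log2u$.

**The cancellation.** We have $\Phi h_x=g_x/u$ and $\hat K_x=\hat Tg_x+\hat\Phi h_x$. Therefore
$$G(T)K_x=u^{-1}J(T)g_x,\qquad G(\hat T)\hat K_x=u^{-1}J(\hat T)g_x+G(\hat T)(\hat\Phi-\Phi)h_x .$$
The sampling error of the large part $\Phi^*g_x$ has been absorbed into $\hat T$. Only the sampling error of $h_x$ remains.

The first identity and (15) give $k_{m,i}(x)\lesssim u^{-1-s}$. Subtracting the two identities and applying (15) gives, on $\mathcal G_0$,
$$\|G(\hat T)\hat K_x-G(T)K_x\|\lesssim(\delta_u+Z_{x,u})\,u^{-(1+s)/2},\tag{18}$$
where
$$Z_{x,u}=u^{(1+s)/2}\|B_u^{-1/2}(\hat\Phi-\Phi)h_x\|.$$
By (12), for all sufficiently large fixed $q$ and uniformly in $x$,
$$(\mathbb EZ_{x,u}^q)^{1/q}\lesssim_q(u^{1-s}/d)^{1/2}+d^{1/q-1}u^\nu\log2u\lesssim r^{-\varepsilon/2}.$$

**The exceptional inputs.** Let $\mathcal B$ consist of those $x$ for which $\hat K(x,x)>r$, or for which $Z_{x,u}>r^{-\varepsilon/4}$ for one of the at most $r^2$ values of $u$. Outside $\mathcal B$, inequality (18) proves part 1.

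All moments of $\hat K(x,x)$ are bounded uniformly in $x$. So Markov's inequality with large $q$ gives $\Pr(x\in\mathcal B)\lesssim r^{-40}$, uniformly in $x$. By Fubini's theorem and Cauchy–Schwarz,
$$\mathbb E\int_{\mathcal B}(1+y^2)(1+\hat K(x,x))^2\,dP\lesssim r^{-20}.$$
Let $\mathcal G$ be the part of $\mathcal G_0$ on which this integral is at most $r^{-10}$. Part 2 then holds by definition, and Markov's inequality gives $\Pr(\mathcal G^c)=O(r^{-10})$. $\square$
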